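# Strategic Voting Is Avoidable when Sufficiently Uncertain Voters Count Gains against Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Surugue and Destercke, a voter holds a belief function on the other ballots, and may value a change of ballot at $+1$, $0$ or $-1$ according to its effect on the winner. We ask whether the Gibbard–Satterthwaite theorem survives for such voters. For every number $m\ge3$ of candidates, we construct a deterministic anonymous rule on rankings and a very large constant $k$, independent of the number of voters. The rule elects every Condorcet winner whose margins are all at least $k$. Yet, on any $\ell_1$ neighborhood of radius at least $k$ around any poll, no lie helps in more states than it hurts. Hence, for belief functions carried by such neighborhoods, no pignistic, pessimistic or mixed voter manipulates, nor any Hurwicz voter with pessimism index at least $1/2$. We also show that the result fails for smaller indices, for Plurality in place of the Condorcet principle and, when $m\ge4$, for every fixed scale of cardinal utilities.

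## 1 Introduction

By the Gibbard–Satterthwaite theorem [5,14], every non-dictatorial voting rule with at least three possible winners sometimes rewards a lie. The liar of that theorem knows all the other ballots, whereas actual voters read polls. Surugue and Destercke [15] describe such voters by belief functions, which cover both sets and probabilities, and give four criteria for deciding on a move. Their main results use an ordinal valuation, which only records whether the move improves or worsens the winner.

That work fixes the Plurality rule and studies where manipulations lead. We ask a prior question: *if the rule can be chosen, need these voters manipulate at all?* The closest result we know is due to Conitzer et al. [3]: Condorcet-consistent rules are immune to a pessimistic voter who has no information whatsoever. Later work considers common rules under coarse information, such as the identity of the winner [4,12]. Here the voter may know all the ballots up to a constant error. She may also use the pignistic criterion, which accepts a risky lie as soon as the favorable states outnumber the unfavorable ones. Making every lie risky is therefore not enough.

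The paper proceeds as follows.

- Sections 2 and 3 carry the model of [15] from Plurality scores over to counts of rankings, and relate it to earlier ways around the theorem.
- Section 4 proves the main result. A single deterministic anonymous rule elects all Condorcet winners with margins above a constant, and resists all four criteria (Hurwicz with index at least $1/2$) once the uncertainty exceeds a constant. Both constants depend only on $m$. The incentive property is exact and holds for every poll, even a false one.
- Section 5 shows that optimism, cardinal utilities (for $m\ge 4$), or agreement with Plurality at large leads each bring manipulation back.

## 2 Uncertainty model on rankings

### 2.1 Elections

Let $M$ be a set of $m\ge3$ candidates and $\Pi$ the set of strict rankings of $M$. A *profile* $P\in\mathbb N^\Pi$ counts the ballots of each kind. We write $|P|$ for its number of ballots and $e_\sigma$ for a single ballot $\sigma$. A *rule* is a map $f:\mathbb N^\Pi\to M$, so all our rules are deterministic and anonymous.

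Let $\operatorname{sgn}_\sigma(x,y)$ be $1$ if $x\succ_\sigma y$, $-1$ if $y\succ_\sigma x$, and $0$ if $x=y$. The *margin* of $x$ over $y$ is
$$g_{xy}(P)=\sum_{\rho\in\Pi} P_\rho\operatorname{sgn}_\rho(x,y).$$

### 2.2 Representing polls and undecided voters

A *state* $s\in\mathbb N^\Pi$ counts the ballots of the other voters. A belief function is given by masses $\mathcal M(S)>0$, summing to one, on finitely many finite nonempty sets $S$ of states, called *focal sets*.

**Definition 1.** A set of states is *$k$-wide* if it has one of the following forms.

1. A neighborhood $B_r(t)=\{s\in\mathbb N^\Pi:\|s-t\|_1\le r\}$ of a poll $t\in\mathbb N^\Pi$, with $r\ge k$.
2. A neighborhood with known turnout, $B^=_r(t)=\{s\in B_r(t):|s|=|t|\}$, with $r\ge k$ and $|t|\ge k$.
3. A set of completions $\{e_{\rho_1}+\dots+e_{\rho_{n-1}}:\rho_j\in E_j\}$, where the sets $E_j\subseteq\Pi$ are nonempty and at least $k$ of them equal $\Pi$.

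The first two forms are distance-based neighborhoods as in [10], and nested families of them give necessity measures. The third covers the incomplete preferences of [3] and the products of individual belief functions of [15], provided $k$ voters are completely unknown. All the other ballots may be known exactly.

We only use two properties of these sets, proved in the appendix.

**Lemma 1.** Let $L\ge1$ be an integer and let $S$ be $k$-wide with $k\ge2(m!+1)L$.

- (i) For all distinct $\pi,\pi'\in\Pi$, the set $S$ meets every line $\{s+j(e_{\pi'}-e_\pi):j\in\mathbb Z\}$ in an interval of consecutive points, possibly empty.
- (ii) For each $s\in S$ there are $\rho\in\Pi$ and $\varepsilon\in\{-1,1\}$ such that $s+\varepsilon Le_\rho+Y\in S$ for all $Y\in\mathbb N^\Pi$ with $|Y|=L$.

## 3 Single-step decision model

### 3.1 The decision criteria

A voter with true ranking $\sigma$ considers reporting $\tau$. As in [15], the value of this *lie* in state $s$ is
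$$u(\tau|\sigma,s)=\operatorname{sgn}_\sigma\big(f(s+e_\tau),\,f(s+e_\sigma)\big).$$
We call the value $1$ a *gain* and the value $-1$ a *loss*. The lower, upper and pignistic expectations are
$$\underline{\mathbb E}=\sum_S\mathcal M(S)\min_S u,\qquad \overline{\mathbb E}=\sum_S\mathcal M(S)\max_S u,\qquad \mathbb E^*=\sum_S\frac{\mathcal M(S)}{|S|}\sum_{s\in S}u .$$
Thus $\mathbb E^*$ spreads each mass uniformly over count vectors, as [15] does over score vectors. The voter lies under

- the *pessimistic* criterion if $\underline{\mathbb E}\ge0$ and $\overline{\mathbb E}>0$;
- the *pignistic* criterion if $\mathbb E^*>0$;
- the *mixed* criterion if $\alpha\underline{\mathbb E}+(1-\alpha)\mathbb E^*>0$;
- the *Hurwicz* criterion if $\alpha\underline{\mathbb E}+(1-\alpha)\overline{\mathbb E}>0$.

Here $\alpha\in[0,1]$. The next example shows the feature of $u$ that we exploit.

**Example 1.** Let $M=\{x_0,x_1,x_2\}$. Let $c$ be the number of ballots equal to $x_0x_1x_2$, $x_1x_2x_0$ or $x_2x_0x_1$, minus the number of other ballots, and elect $x_{c\bmod3}$. A voter with ranking $x_0x_1x_2$ who switches to the second group lowers $c$ by $2$. She turns $x_0$ into $x_1$, $x_1$ into $x_2$, or $x_2$ into $x_0$, which makes two losses and one gain. If the three residues are equally likely, the lie leaves the law of the winner unchanged, but its expected value is $-1/3$.

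### 3.2 Relations with existing models

Comparing two acts state by state is the principle of regret theory, where cycles like that of Example 1 are well known [9]. Selecting an outcome by a residue recalls the modulo games of implementation theory [13].

Most related escapes from the Gibbard–Satterthwaite theorem use randomized rules. Gibbard [6] showed that exact strategyproofness for all utility functions leaves only mixtures of rules that consult one voter or choose between two candidates. Better rules exist if incentives are approximate [1], or if beliefs are coarse and i.i.d. [8]. Brandt et al. [2] apply the sign comparison to *independent* draws from two lotteries. They prove that no Condorcet-consistent randomized rule is then strategyproof when $m\ge4$ and the number of voters is odd and at least five. Our setting differs in that both winners are evaluated in the same state, and in that we allow a constant margin.

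Two further ingredients of our construction are borrowed. One is majority voting on a random pair [6]. The other is the idea of absorbing the bad incentives of one procedure by mixing it with a strictly truthful one [11].

## 4 A rule without manipulations

**Theorem 1.** For every $m\ge3$ there are an integer $k$ and a rule $f$ with the following properties.

1. If $g_{bx}(P)\ge k$ for all $x\ne b$, then $f(P)=b$.
2. For every $k$-wide set $S$ and all $\sigma,\tau\in\Pi$,
$$\sum_{s\in S}u(\tau|\sigma,s)\le0,$$
with equality only if the lie changes the winner in no state of $S$.

With $n\ge k$ voters this rule is unanimous and anonymous, so a fully informed voter can sometimes manipulate it. A constant amount of uncertainty removes all such incentives.

**Corollary 1.** Under $f$, a voter whose focal sets are all $k$-wide never lies under the pessimistic, pignistic or mixed criterion, nor under the Hurwicz criterion with $\alpha\ge1/2$. In any electorate of such voters, the truthful profile is an equilibrium.

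*Proof.* Theorem 1 gives $\underline{\mathbb E}\le\mathbb E^*\le0$, which settles the pignistic and mixed criteria. A focal set containing a gain also contains a loss, so $\underline{\mathbb E}+\overline{\mathbb E}\le0$. This settles the pessimistic criterion. Finally, the Hurwicz value is $(1-\alpha)(\underline{\mathbb E}+\overline{\mathbb E})+(2\alpha-1)\underline{\mathbb E}\le0$. ∎

To prove the theorem, we design a random procedure and read its random draws from the ballots themselves. Lies then lose on average along certain lines of states. The last step controls the boundary of $S$, where these lines may be too short for averaging.

### 4.1 The construction

Let $\gamma=1/(10m^4)$, and fix an integer $J\ge3$ with $(1+\gamma)^{2-J}\le1/(4m^2)$. The integer $L\ge1$ will be chosen last.

Fix a tie-breaking order $\rhd$. Put $\hat g_{xy}=g_{xy}+\frac12$ if $x\rhd y$, and $\hat g_{xy}=g_{xy}-\frac12$ if $y\rhd x$. We call $0,2L,\dots,2LJ$ the *thresholds* and define, for $x\neq y$, the *depth*
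$$h_{xy}(P)=\#\{j\in\{0,\dots,J\}:\hat g_{xy}(P)<2Lj\}.$$
Candidate $x$ *beats* $y$ if $\hat g_{xy}>0$, that is, if $h_{xy}\le J$. A candidate $b$ who beats all others is the *leader*. The leader is *safe* if $h_{bx}=0$ for all $x\ne b$, and we then call the profile safe too.

Enumerate each three-element subset of $M$ once, as $\Delta=(x_0,x_1,x_2)$, and set
$$o_\Delta(\rho)=\sum_{i\in\mathbb Z_3}\operatorname{sgn}_\rho(x_i,x_{i+1})\in\{-1,1\},\qquad c_\Delta(P)=\sum_\rho P_\rho\,o_\Delta(\rho).$$
We use three procedures, whose draws do not depend on the profile.

**Relay.** Draw a pair uniformly from $M^2$. The *default* $d$ is the member that beats the other, or their common value if they coincide. Independently, draw i.i.d. integers $\theta_x\in\{2,\dots,J+1\}$ for $x\in M$, with
$$\Pr(\theta_x>j)=(1+\gamma)^{1-j}\qquad(1\le j\le J).$$
If there is no leader, elect $d$. If $b$ leads, call $x\ne b$ *quiet* if $h_{bx}<\theta_x$, *active* if $h_{bx}=\theta_x$, and *spent* if $h_{bx}>\theta_x$. Elect $b$ if all are quiet. Elect $x$ if $x$ is active and all others are quiet. Otherwise elect $d$.

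**Guard.** Draw $a$ uniformly from $M$. If there is a leader $b\ne a$ with $h_{ba}=0$, elect $b$. Otherwise elect $a$.

**Wheel.** Draw a triple $\Delta=(x_0,x_1,x_2)$ uniformly. Elect the safe leader if there is one, and $x_{c_\Delta(P)\bmod3}$ otherwise.

**Example 2.** Suppose a rule jumped directly from the leader $b$ to a random default when the margin of $b$ over $a$ became too small. A voter whose ranking ends with $b\succ a$ would be tempted to cause the jump. The relay splits it into two steps, from $b$ to $a$ and from $a$ to $d$, which a lie triggers with almost equal probabilities. Only a voter who prefers $b$ to $a$ can lower this margin. For her the first step is always a loss, while the second is not always a gain.

Run the relay, the guard or the wheel with probabilities proportional to $4m^3$, $2m$ and $1$. There are finitely many possible draws, all with rational probabilities. Hence the choice of procedure and all draws can be encoded by one uniform *seed* $z\in\{0,\dots,Z-1\}$, where $Z$ depends on $m$ but not on $L$. Let $F(P,z)$ be the resulting winner. Fix a triple $\Delta_0$ and define the deterministic rule
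$$f(P)=F\big(P,z(P)\big),\qquad z(P)=\Big\lfloor\frac{c_{\Delta_0}(P)}{18Z}\Big\rfloor\bmod Z .$$
Finally, set
$$K=9Z^2,\quad H=(J+2)^{2m^2},\quad L=KH(1+4\,m!\,K^2),\quad k=\max\{2LJ+1,\;2(m!+1)L\}.$$
All three procedures elect a safe leader, which proves part 1 of Theorem 1.

### 4.2 The average effect of a lie

From now on, fix $\sigma$ and $\tau$. For a state $s$, write $u(s)=u(\tau|\sigma,s)$, $P=s+e_\sigma$ and $P'=s+e_\tau$. Let $h,h'$ be the depth matrices of $P,P'$. The lie changes each margin by $0$ or $\pm2$, hence each depth by at most one. In particular, a safe leader of one profile also leads the other. Moreover,
$$h'_{xy}>h_{xy}\ \Rightarrow\ x\succ_\sigma y,\qquad\quad h'_{xy}<h_{xy}\ \Rightarrow\ y\succ_\sigma x. \tag{1}$$

A *cell* is the set of all states with a given pair $(h,h')$. There are at most $H$ cells. Each is defined by linear inequalities, so it meets every line in an interval. We say that *leadership changes* if some candidate leads exactly one of $P,P'$. The lie is *twisting* if $o_\Delta(\sigma)\ne o_\Delta(\tau)$ for some $\Delta$.

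We now compare the winners at $P$ and $P'$ under the same draws. Let $E_R$ and $E_G$ be the expected values of the lie under the relay and the guard. They depend only on the cell. The following lemma, proved in the appendix, makes Example 2 precise.

**Lemma 2.**

- (a) If leadership changes, then $E_R\le-1/m^2$.
- (b) If $b$ leads both profiles, and some $x$ has $h_{bx}\ne h'_{bx}$ and $\max(h_{bx},h'_{bx})\ge2$, then $E_R<0$.
- (c) In all other cases, no draw of the relay gives a gain.

*The guard.* Suppose leadership does not change. The outcome can then change only if there is a leader $b$ and $\{h_{ba},h'_{ba}\}=\{0,1\}$ for the drawn $a$. By (1), this change is a loss. So no draw gives a gain, and $E_G\le-1/m$ whenever such a candidate $a$ exists.

*The wheel.* Let $E_W$ be the expected value of the lie when $c_\Delta(P)\bmod 3$ is replaced by a uniform $i\in\mathbb Z_3$, and $c_\Delta(P')\bmod 3$ by $i+o_\Delta(\tau)-o_\Delta(\sigma)$. Suppose neither profile is safe. If $o_\Delta(\tau)=o_\Delta(\sigma)$, the outcome is unchanged. Otherwise $i$ moves by $-2o_\Delta(\sigma)\equiv o_\Delta(\sigma)\pmod3$, and
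$$\sum_{i\in\mathbb Z_3}\operatorname{sgn}_\sigma\big(x_{i+o_\Delta(\sigma)},x_i\big)=-o_\Delta(\sigma)^2=-1 .$$
So when neither profile is safe, $E_W\le0$, with strict inequality if the lie is twisting.

**Definition 2.** A cell is *decisive* if some candidate $b$ leads $P$ or $P'$ and $h_{bx}\ne h'_{bx}$ for some $x$. It is *strict* if it is decisive, or if the lie is twisting and $P,P'$ are not both safe.

Call two rankings $\pi,\pi'$ *opposite* if $o_\Delta(\pi')=-o_\Delta(\pi)$ for all $\Delta$. For any candidate $b$, there are opposite rankings that both put $b$ first: list the other candidates in one order and in its reverse. The same holds with $b$ last. A *window* consists of $K$ consecutive states on a line with direction $e_{\pi'}-e_\pi$, where $\pi,\pi'$ are opposite.

**Lemma 3.** The sum of $u$ over a window contained in a strict cell is at most $-1$.

*Proof.* We first show that $E=4m^3E_R+2mE_G+E_W$ is negative. There are four cases.

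- Leadership changes. Then $E\le-4m+2m+1<0$.
- Exactly one profile is safe. Leadership does not change, and some depth of the leader moves between $0$ and $1$. Hence $E_R\le0$, $E_G\le-1/m$ and $E\le-2+1<0$.
- The cell is decisive, with a common leader and no safe profile. All three terms are nonpositive. The depth that changes makes $E_R$ or $E_G$ negative.
- The cell is not decisive. Then leadership does not change, neither profile is safe, and the lie is twisting. Hence $E_R\le 0$, $E_G\le0$ and $E_W<0$.

Up to a positive factor, $E$ is the sum of the values of the lie over the $3Z$ pairs $(z,i)$. That sum is an integer, so it is at most $-1$.

Along the line, every $c_\Delta(P)$ moves by a constant step $\pm2$. The seed $z(P)$ therefore cycles through its $Z$ values, in runs of $9Z$ consecutive points. On each run, every $c_\Delta(P)\bmod3$ is equidistributed. All these quantities have period $K$. Thus, for each $\Delta$, the pair $(z(P),c_\Delta(P)\bmod3)$ takes every value exactly $3Z$ times in the window.

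If $P'$ were always evaluated with the seed $z(P)$, the sum over the window would consequently be at most $-3Z$. Now $c_{\Delta_0}(P')-c_{\Delta_0}(P)$ is a constant in $\{0,\pm2\}$, so $z(P')\ne z(P)$ at no more than $Z$ points of the window. Each of these alters the sum by at most $2$. The true sum is at most $-3Z+2Z\le-1$. ∎

### 4.3 From windows to focal sets

A focal set may touch a cell in only a few states, all of them gains. We show that such gains are always compensated elsewhere in the set. Call a cell *risky* if at least one of the following holds.

- (R1) The lie is twisting and $P,P'$ are not both safe.
- (R2) Exactly one of $P,P'$ is safe.
- (R3) Some $b$ leads $P$ or $P'$, and some $a$ has $h_{ba}\ne h'_{ba}$ and $\max(h_{ba},h'_{ba})\ge2$.

Every risky cell is strict.

**Lemma 4.** Every gain lies in a risky cell. Moreover, each risky cell $\Gamma$ admits opposite rankings $\pi,\pi'$ such that, for all $s\in\Gamma$, $\rho\in\Pi$ and $\varepsilon\in\{-1,1\}$, every state of the form
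$$s+\varepsilon Le_\rho+(L-j)e_\pi+je_{\pi'}\qquad(0\le j\le L) \tag{2}$$
lies in a strict cell.

*Proof.* Consider a cell that is not risky. If both profiles are safe, they have the same winner. Otherwise neither is safe and the lie is not twisting, so the seed and all $c_\Delta$ agree at $P$ and $P'$. Leadership does not change, since a change would move a depth of a leader between $J$ and $J+1$ and give (R3). Hence Lemma 2(c) applies to the relay, the guard gives no gain, and the outcome of the wheel is unchanged. This proves the first claim.

Passing from $s$ to (2) shifts each margin by an amount in $[-2L,2L]$, the same for $P$ and $P'$. If $b$ is first in both $\pi$ and $\pi'$, each margin of $b$ shifts by $0$ or $2L$. If $b$ is last in both, each shifts by $0$ or $-2L$. We choose $\pi,\pi'$ according to one condition satisfied by $\Gamma$.

(R1) Select one of the two profiles that is not safe. Let $b$ be its leader, or any candidate if it has none, and put $b$ last. The margins of $b$ do not increase, so $b$ does not become safe. Every other candidate had a negative $\hat g$-margin, which stays below $2L\le2LJ$. The selected profile is therefore still not safe, and the new cell is strict.

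(R2) Let $b$ be the safe leader, and put $b$ last. In both profiles, all $\hat g$-margins of $b$ exceed $2LJ-2\ge2L$, so $b$ still leads after the shift. For some $a$, the threshold $2LJ$ separated $\hat g_{ba}(P)$ from $\hat g_{ba}(P')$. After the shift, $2LJ$ or $2L(J-1)$ separates them. The new cell is decisive.

(R3) Put $b$ first. After the shift, $b$ still leads one of the profiles. Some threshold $2Li$ with $i\le J-1$ separated $\hat g_{ba}(P)$ from $\hat g_{ba}(P')$. After the shift, $2Li$ or $2L(i+1)$ separates them. The new cell is decisive. ∎

*Proof of Theorem 1, part 2.* Let $S$ be $k$-wide, and let $N$ be the number of losses in $S$. For each risky cell $\Gamma$, take $\pi,\pi'$ from Lemma 4. Let $\Lambda_\Gamma$ be the number of lines with direction $e_{\pi'}-e_\pi$ that meet $S\cap\Gamma$.

By Lemma 1(i), such a line meets $S\cap\Gamma$ in an interval, say of $\ell$ states. Cut it into windows and fewer than $K$ remaining states. By Lemma 3, the sum of $u$ over the interval is at most
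$$-\lfloor\ell/K\rfloor+K-1\le-\ell/K+K.$$
Here $\ell$ is at least the number of losses in the interval. The cells that are not risky contain no gain. Summing over all cells gives
$$\sum_{s\in S}u(s)\le-\frac NK+K\sum_{\Gamma\text{ risky}}\Lambda_\Gamma. \tag{3}$$

It remains to bound $\Lambda_\Gamma$. On each of the $\Lambda_\Gamma$ lines, choose a state $s\in S\cap\Gamma$, and take $(\rho,\varepsilon)$ from Lemma 1(ii). The $L+1$ states (2) form a segment inside $S$. By Lemma 4, the cells cut this segment into at most $H$ intervals, each lying in a strict cell. The segment therefore contains at least
$$L/K-H=4\,m!\,K^2H$$
disjoint windows, each inside a strict cell. By Lemma 3, each of them contains a loss.

For fixed $(\rho,\varepsilon)$, the segment lies on the translate of the original line by $\varepsilon Le_\rho+Le_\pi$. Distinct lines with the same $(\rho,\varepsilon)$ thus give disjoint segments. There are $2\,m!$ pairs $(\rho,\varepsilon)$, so
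$$\Lambda_\Gamma\cdot4\,m!\,K^2H\le2\,m!\,N .$$
Since there are at most $H$ cells, $\sum_\Gamma\Lambda_\Gamma\le N/(2K^2)$. Then (3) yields
$$\sum_{s\in S}u(s)\le-\frac N{2K}\le0 .$$
If the sum is zero, then $N=0$, and hence $S$ contains no gain either. ∎

## 5 The role of the assumptions

The bound on the Hurwicz index in Corollary 1 cannot be lowered.

**Proposition 1.** Let $\alpha<1/2$, and let $f$ have at least three possible winners on profiles of $n\ge2$ ballots. For every $r$, some Hurwicz voter with a single focal set $B^=_r(t)$, where $|t|=n-1$, lies.

*Proof.* By anonymity, $f$ is not dictatorial. The Gibbard–Satterthwaite theorem gives a lie with a gain in some state $t$. On $B_r^=(t)$, its Hurwicz value is at least $-\alpha+(1-\alpha)>0$. ∎

The next two results are proved in the appendix. The first explains why we had to leave Plurality: changing it only in close races cannot work.

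**Proposition 2.** Fix $m\ge3$ and integers $w,r\ge1$, and let $n$ be large enough. Suppose $f$ elects the Plurality winner whenever its lead is at least $w$ votes. Then, on some $B^=_r(t)$ with $|t|=n-1$, some lie has a gain and no loss.

The second shows that the ordinal valuation of [15] cannot be replaced by differences of utilities. For a scale $\lambda_1>\dots>\lambda_m$, let $U_\sigma(x)=\lambda_j$ when $x$ has rank $j$ in $\sigma$. The statement adapts to polls an impossibility of Lederer [7] for Condorcet-consistent randomized rules.

**Proposition 3.** Fix $m\ge4$, a scale $\lambda$ and integers $w,r\ge1$, and let $n$ be large enough. Suppose $f$ elects every candidate whose margins are all at least $w$. Then there are $\sigma,\tau$ and $t$ with $|t|=n-1$ such that
$$\sum_{s\in B^=_r(t)}\big[U_\sigma(f(s+e_\tau))-U_\sigma(f(s+e_\sigma))\big]>0 .$$

## 6 Conclusion and Future Works

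For voters who count gains against losses, an uncertainty of constantly many ballots makes exact truthfulness compatible with electing every clear Condorcet winner. With four or more candidates, the same beliefs do not allow this for expected-utility voters sharing a fixed scale. The way moves are valued thus decides whether manipulation is avoidable.

Our rule establishes a possibility and is not meant for use. Its constant is enormous. Without a clear Condorcet winner it behaves like a lottery, and it may elect a Pareto-dominated candidate. We leave open whether the rule can be made Pareto efficient or exactly Condorcet consistent. We also do not know how small $k$ can be. In particular, the nested belief functions of [15] that put mass on radius one are not covered.

# Technical Appendix

## A Complete proofs

### Proof of Lemma 1

(i) Each $k$-wide set consists of the lattice points of a convex set. This is clear for neighborhoods. For a set of completions, Hall's theorem shows that $s\in\mathbb N^\Pi$ belongs to it exactly when $|s|=n-1$ and
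$$\sum_{\rho\in A}s_\rho\le\#\{j:E_j\cap A\ne\emptyset\}\qquad\text{for all }A\subseteq\Pi .$$

(ii) Let $S=B_r(t)$. If $\|s-t\|_1\le r-2L$, take $\varepsilon=1$ and any $\rho$. Otherwise $\|s-t\|_1>2\,m!\,L$, so $|s_\rho-t_\rho|\ge L$ for some $\rho$. Choose $\varepsilon$ to move that coordinate towards $t_\rho$. This lowers the distance to $t$ by $L$, and adding $Y$ raises it by at most $L$.

Let $S=B_r^=(t)$, and take $\varepsilon=-1$. If $\|s-t\|_1\le r-2L$, choose $\rho$ with $s_\rho\ge L$, which exists because $|s|\ge m!\,L$. Otherwise the positive coordinates of $s-t$ sum to $\|s-t\|_1/2>m!\,L$. Choose $\rho$ with $s_\rho-t_\rho\ge L$, and conclude as before.

Let $S$ be a set of completions, and fix ballots that produce $s$. Among the $k$ unconstrained voters, some $L$ cast the same ballot $\rho$. Take $\varepsilon=-1$ and replace their ballots by $Y$. ∎

### Proof of Lemma 2

Let $d,d'$ be the defaults at $P,P'$ for the same draw. If $d\ne d'$, the lie has reversed the majority between them, so $d\succ_\sigma d'$ by (1).

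(a) Some majority is reversed, and the corresponding pair is drawn with probability $2/m^2$. Hence $\mathbb E\operatorname{sgn}_\sigma(d',d)\le-2/m^2$.

If $P$ has a leader $b$, then $b$ does not lead $P'$, so $h_{bx}=J$ for some $x$. The outcome at $P$ then differs from $d$ only if $\theta_x\ge J$, which has probability $(1+\gamma)^{2-J}\le1/(4m^2)$. If $P$ has no leader, the outcome is $d$. The same holds for $P'$ and $d'$. Each of these two exceptional events changes the value by at most $2$, so
$$E_R\le-\frac2{m^2}+\frac{4}{4m^2}=-\frac1{m^2}.$$

(c) If neither profile has a leader, the outcomes are $d$ and $d'$. Otherwise the leader is common, and every other candidate has the same status in both profiles, because depths $0$ and $1$ are always quiet. The outcomes then coincide, or are $d$ and $d'$. There is no gain in either case.

(b) Using $d$ instead of $d'$ at $P'$ can only increase the value of the lie, so we use $d$ at both profiles. For $x\ne b$, put
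$$\ell_x=\max(h_{bx},h'_{bx},1)\le J,\qquad\omega_x=\Pr(\theta_x>\ell_x)>0,$$
and let $\omega=\prod_{x\ne b}\omega_x$. Call $x$ *moving* if $h_{bx}\ne h'_{bx}$ and $\ell_x\ge2$. By assumption, a moving candidate exists.

Call $x$ *critical* if $\theta_x\in\{\ell_x-1,\ell_x\}$. The probability that $\theta_x=\ell_x$ is $\gamma\omega_x$ when $\ell_x\ge2$, and zero otherwise. The probability that $\theta_x=\ell_x-1$ is at most $\gamma(1+\gamma)\omega_x$. So $x$ is critical with probability at most $3\gamma\omega_x$.

If some $\theta_x<\ell_x-1$, then $x$ is spent in both profiles and both outcomes are $d$. In the remaining draws, every non-critical candidate is quiet in both profiles. We split these draws into three cases.

- *No candidate is critical, or the only critical one is not moving.* The outcomes coincide.
- *The only critical candidate $x$ is moving.* If $\theta_x=\ell_x$, the outcome is $b$ at the smaller depth and $x$ at the larger one. This is a loss by (1), and it contributes $-\gamma\omega$. If $\theta_x=\ell_x-1$, the outcomes are $x$ and $d$. Independently of the $\theta$'s, we have $d=x$ with probability at least $m^{-2}$, so this contributes at most $\gamma(1+\gamma)(1-m^{-2})\omega$. The total for $x$ is at most $\gamma\omega(\gamma-m^{-2})<0$.
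- *At least two candidates are critical.* These draws have probability at most
$$\binom{m-1}2(3\gamma)^2(1+3\gamma)^{m-3}\omega\le9m^2\gamma^2\omega,$$
since $(1+3\gamma)^m\le2$.

Altogether,
$$E_R\le\gamma\omega\big(\gamma-m^{-2}+9m^2\gamma\big)<\gamma\omega\big(10m^2\gamma-m^{-2}\big)=0 .\qquad∎$$

### Proofs of Propositions 2 and 3

Let $D=\{Y\in\mathbb Z^\Pi:\sum_\rho Y_\rho=0,\ \|Y\|_1\le r\}$. If all entries of $P$ exceed $r$, then $B_r^=(P-e_\sigma)=P-e_\sigma+D$. A voter $\sigma$ with this focal set faces the profiles $P+D$ if she is truthful. If she reports $\tau$, she faces their translates by $e_\tau-e_\sigma$.

*Proposition 2.* Let $a,b,c$ be distinct candidates. Let $\sigma$ put $c$ first and $b$ last, and let $\tau$ put $a$ first. Form a profile $P$ of $n$ ballots from $r+1$ copies of every ranking, $3q$ ballots with $b$ first, $2q$ copies each of $\sigma$ and $\tau$, and fewer than seven further ballots. For large $n$, the rule elects $b$ throughout $P+D$.

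Replace the $2q$ copies of $\sigma$ by $\tau$, one at a time. At the end, the rule elects $a$ throughout the neighborhood. So at some step, $b$ wins throughout the neighborhood before the replacement but not after it. The voter making that step ranks $b$ last, so her lie has a gain and no loss. ∎

*Proposition 3.* Suppose no such lie exists. Let $p(P)$ be the law of $f(P+Y)$ for $Y$ uniform on $D$. As long as all entries exceed $r$, replacing one ballot $\sigma$ cannot increase the expectation of $U_\sigma$ under $p(P)$. By iteration, neither can replacing several ballots $\sigma$.

Form a profile $P$ of $n$ ballots from $2q$ copies of every ranking, $q$ further copies each of three rankings beginning with $abc$, $bca$ and $cab$, and fewer than $2\,m!+3$ further ballots. Up to a bounded error, $g_{ab}=g_{bc}=g_{ca}=q$, and each of $a,b,c$ beats every remaining candidate by $3q$. Write $p=p(P)$.

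Take any ranking with $a$ above $b$, and exchange $a$ and $b$ in $q$ of its copies. For large $n$, all entries stay above $r$, and $b$ wins throughout the neighborhood of the new profile.

Apply this to a ranking $\sigma=a\,b\cdots c$. We obtain $\mathbb E_pU_\sigma\ge\lambda_2$, and hence
$$p_a(\lambda_1-\lambda_2)\ge p_c(\lambda_2-\lambda_m).$$
Next apply it to a ranking $c\cdots a\,b$, and reverse the replacement from the viewpoint of the resulting ranking $\sigma'=c\cdots b\,a$. We obtain $\mathbb E_pU_{\sigma'}\le\lambda_{m-1}$, and hence
$$p_a(\lambda_{m-1}-\lambda_m)\ge p_c(\lambda_1-\lambda_{m-1}).$$

Put $\delta=\lambda_1-\lambda_m$ and $\kappa=\lambda_2-\lambda_{m-1}$, which is positive because $m\ge4$. Adding the two inequalities gives $p_a(\delta-\kappa)\ge p_c(\delta+\kappa)$. The same argument applies after each cyclic shift of $(a,b,c)$. Summing the three inequalities gives $p_a+p_b+p_c=0$. Then $\mathbb E_pU_\sigma<\lambda_2$, a contradiction. ∎
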